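# Centerpoints of Nearly Optimal Depth in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust learning often requires merging $n$ vectors in $\mathbb R^d$ into one that stays in the convex hull of the inputs, whichever few of them are discarded. A centerpoint, a point of Tukey depth at least $n/(d+1)$, has the best possible worst-case guarantee of this kind. Its existence is classical, but how closely this depth can be approached in time polynomial in both $n$ and $d$ has been open. We show that it can be approached arbitrarily closely. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns a point of depth greater than $(1-\varepsilon)n/(d+1)$, with no positional error and no assumption on the data. The main tool is a linear certificate that a convex combination has no dominant term. Such certificates obey a Helly-type theorem, and each one reveals part of any shallow halfspace through a short list of guesses. As a consequence, Byzantine gradients can be aggregated efficiently inside the honest convex hull whenever $n\ge(1+\varepsilon)(d+1)f$, which is optimal up to the factor $1+\varepsilon$. We also obtain the sharp threshold for efficient confidence amplification without validation data, and linear fits of regression depth at least $n/(2p)$ with $p$ parameters.

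## 1 Introduction

Learning systems routinely merge vectors that cannot all be trusted. A federated server combines gradients from clients that may be adversarial, a parallel learner combines models from runs that may have failed, and a statistician summarizes a sample that may contain outliers. When nothing is known about how the good vectors are distributed, a natural requirement is that the result lie in their convex hull. A point meets this requirement against every set of $f$ bad vectors exactly when its Tukey depth exceeds $f$. A point of depth $n/(d+1)$ always exists, and this bound is tight (Rado, 1946).

Computing such a point in high dimension is a long-standing problem. Known exact methods take time exponential in $d$ or in $f$, and even recognizing a centerpoint is coNP-complete (Teng, 1991). Clarkson et al. (1996) reached depth $\Omega(n/d^2)$ in polynomial time. Cherapanamjeri (2024) reached the correct order $\Omega(n/d)$, up to a small displacement of the point. To our knowledge, no polynomial-time algorithm was known to approach the optimal constant. This leaves open whether efficient aggregation must tolerate a constant factor fewer corruptions than unrestricted aggregation.

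In this work, we show that it need not. We introduce a linear condition on the weights of a convex combination, which by itself guarantees half of the optimal depth (Theorem 1). We then prove that one point satisfies this condition after *every* deletion of slightly fewer than $n/(d+1)$ inputs (Proposition 2). There are exponentially many deletions, but a polynomial number of adaptively chosen ones suffices to certify depth (Theorem 2). The ellipsoid method turns this test into an algorithm (Theorem 3). Our contributions are as follows.

- We give a deterministic polynomial-time approximation scheme for centerpoints, with depth greater than $(1-\varepsilon)n/(d+1)$ on every input.
- We give a single polynomial-size linear program whose solutions all have depth greater than $n/(2(d+1))$.
- We derive efficient rules with nearly optimal tolerance for Byzantine gradient aggregation and for model aggregation.
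- We compute linear fits whose regression depth is within a factor of two of the best worst-case guarantee.

We do not solve the exact problem $\varepsilon=0$ in polynomial time.

## 2 Related Works

**Computing deep points.** Table 1 lists the closest results. Iterated Radon points give depth of order $n/d^2$ (Clarkson et al., 1996; Miller and Sheehy, 2010; Har-Peled and Jones, 2019). Exact centerpoint computation lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ (Meunier et al., 2017). The work closest to ours is that of Cherapanamjeri (2024), who brought radial isotropic position to this problem. We also use that position, but only to prove that our linear programs are feasible. Our algorithm never computes it.

*Table 1: Depth guarantees for $n$ points in $\mathbb R^d$.*

| Method | Depth | Time |
|---|---|---|
| Chan (2004) | maximum | $n^{O(d)}$, randomized |
| Clarkson et al. (1996); Har-Peled and Jones (2019) | $\Omega(n/d^2)$ | polynomial, randomized |
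| Miller and Sheehy (2010) | $\Omega(n/d^2)$ | $n^{O(\log d)}$ |
| Cherapanamjeri (2024) | $\Omega(n/d)$, up to a small displacement | polynomial |
| Theorem 1 | $>n/(2(d+1))$ | one linear program |
| Theorem 3 | $>(1-\varepsilon)n/(d+1)$ | polynomial for fixed $\varepsilon$ |

**Robust aggregation in learning.** Krum (Blanchard et al., 2017) and coordinate-wise rules (Yin et al., 2018) are efficient, but their output can leave the honest convex hull. Staying inside it is possible exactly when $n>(d+1)f$ (Mendes and Herlihy, 2013; Vaidya and Garg, 2013). The linear program of Vaidya and Garg achieves this with one block of constraints for each of the $\binom nf$ possible faulty sets. Kamp et al. (2017) use iterated Radon points to merge independently trained models.

**Certificates and enumeration.** We borrow three further ideas. Using a linear program to certify that a subspace has no concentrated vectors comes from compressed sensing (Juditsky and Nemirovski, 2011). Here the weights defining the subspace are also variables. We approximate vectors by short averages using Maurey's sampling argument (Pisier, 1981) and enumerate these averages, as in Barman (2015). Finally, we run the ellipsoid method with an oracle that either accepts a point or cuts it off, following Carr et al. (2000).

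## 3 Preliminaries

This section recalls Tukey depth and states the published results used in our proofs.

### 3.1 Depth and Valid Aggregation

The input is a list $g_1,\dots,g_n\in\mathbb Q^d$, with repetitions allowed. Running times are measured in the bit model. We write
$$D=d+1,\qquad u_i=(g_i,1)\in\mathbb R^D,\qquad \hat x=(x,1),$$
and, for $\theta\in\mathbb R^D$, we let $\mathrm{Pos}(\theta)=\{i:\langle\theta,u_i\rangle>0\}$.

**Definition 1 (Tukey Depth).** The depth of $x\in\mathbb R^d$ is the least number of inputs in a closed halfspace containing $x$.

The input is finite, so open halfspaces give the same minimum:
$$\operatorname{depth}(x)=\min\{|\mathrm{Pos}(\theta)|:\langle\theta,\hat x\rangle>0\}.\tag{1}$$
By strict separation,
$$\operatorname{depth}(x)>f\iff x\in\operatorname{conv}\{g_i:i\notin F\}\ \text{ for all } |F|\le f.\tag{2}$$

### 3.2 Radial Isotropy and Separation

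**Lemma 1** (Radial isotropic position; Kent and Tyler, 1988; see also Barthe, 1998, and Forster, 2002). *Let $a_1,\dots,a_m$ be nonzero vectors spanning $\mathbb R^r$. Suppose every subspace $E$ with $0<\dim E<r$ contains fewer than $m\dim E/r$ of them. Then there is an invertible $A$ such that $v_i=Aa_i/\|Aa_i\|_2$ satisfy $\sum_i v_iv_i^\top=(m/r)I$.*

**Lemma 2** (Grötschel et al., 1988, Section 6.4). *Let $R\subseteq\mathbb R^d$ be a nonempty polyhedron defined by rational inequalities, each of encoding length at most a given number $\ell$. Suppose an oracle, given a rational $x$, either asserts $x\in R$ or returns such an inequality that is valid on $R$ and violated by $x$. Then a point of $R$ can be found deterministically with $\operatorname{poly}(d,\ell)$ operations and oracle calls. The polyhedron need not be full-dimensional.*

We also use Helly's theorem: a finite family of convex sets in $\mathbb R^d$ has a common point if every subfamily of at most $d+1$ sets does.

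## 4 An Approximation Scheme for Centerpoints

We first describe weights that force a convex combination to be deep. We then show how these weights expose shallow halfspaces, build the algorithm, and give applications. All proofs are in Appendix A.

### 4.1 What weights lead to depth

Let $x=\sum_iw_ig_i$ be a convex combination, and let $\langle\theta,\hat x\rangle>0$. The numbers $y_i=w_i\langle\theta,u_i\rangle$ then have a positive sum. If none of them is large compared with $\|y\|_1$, many must be positive. We enforce this for all $\theta$ at once by linear constraints.

Fix a rational $s\in[1,n]$. We use the piecewise linear function
$$\varphi(t)=\max\{2\tau t-\tau^2:\tau\in\tfrac1n\mathbb Z\cap[-1,1]\},$$
which satisfies $t^2-\frac1{4n^2}\le\varphi(t)\le t^2$ for $|t|\le1$. Define the polytope
$$\mathcal C=\Big\{c\in\mathbb R^n:\ \|c\|_\infty\le\tfrac1s,\ \ \sum_j\varphi(c(j))\le\tfrac1s\Big\}.$$
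It contains every $c$ with $\|c\|_\infty\le1/s$ and $\|c\|_2^2\le1/s$. Conversely,
$$c\in\mathcal C\implies\|c\|_\infty\le1/s\ \text{ and }\ \|c\|_2^2\le2/s.\tag{3}$$

**Definition 2 (Spread Certificate).** Let $B\subseteq[n]$. A certificate for $x$ avoiding $B$ consists of $w\in\mathbb R_{\ge0}^n$ and $\lambda_1,\dots,\lambda_n\in\mathbb R^n$ such that
$$\sum_iw_iu_i=\hat x,\qquad w_i=0\ \text{ for } i\in B,\tag{C1}$$
$$w_ju_j=\sum_i\lambda_i(j)\,u_i\quad\text{for all } j,\tag{C2}$$
$$\lambda_i\in w_i\,\mathcal C\quad\text{for all } i.\tag{C3}$$
We write $K(B)$ for the set of points that have such a certificate.

These conditions are *jointly linear* in the point and the certificate. Indeed, with auxiliary variables $\xi_{ij}$, condition (C3) reads
$$|\lambda_i(j)|\le w_i/s,\qquad \xi_{ij}\ge2\tau\lambda_i(j)-\tau^2w_i\ \text{ for all grid points }\tau,\qquad\sum_j\xi_{ij}\le w_i/s.$$
Hence $K(B)$ is a projection of a polyhedron of polynomial size. It can only shrink as $B$ grows.

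The *columns* of a certificate are $c_i=\lambda_i/w_i\in\mathcal C$, with $c_i=0$ when $w_i=0$. Taking inner products of (C1) and (C2) with any $\theta$ gives the identities behind all our results:
$$\sum_iy_i=\langle\theta,\hat x\rangle,\qquad y=\sum_iy_ic_i,\qquad\text{where } y_i=w_i\langle\theta,u_i\rangle.\tag{4}$$

Certificates exist as soon as there are $s$ inputs per dimension.

**Proposition 1.** *Let $u_1,\dots,u_n$ be any nonzero vectors. Let $Q\subseteq[n]$ be nonempty, with $|Q|\ge s\cdot\operatorname{rank}\{u_i:i\in Q\}$. Then some probability vector $w$ supported in $Q$ and some $\lambda_1,\dots,\lambda_n$ satisfy (C2) and (C3). In particular, when $u_i=(g_i,1)$, the set $K([n]\setminus Q)$ is nonempty.*

**Theorem 1 (Depth from One Linear Program).** *Every point of $K(\varnothing)$ has depth greater than $s/2$. For $s=\max\{1,n/D\}$, this set is nonempty. Thus one linear program of polynomial size finds a point of depth greater than $n/(2(d+1))$.*

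The loss of a factor of two is real. Take equally many copies of each of $\pm e_1,\dots,\pm e_d$, and any $1\le s<n/D$. For positive weights $w$, let $\Pi$ be the orthogonal projector onto $\{(w_i\langle\theta,u_i\rangle)_i:\theta\in\mathbb R^D\}$. At uniform weights, symmetry gives $\Pi_{ii}=D/n<1/s$. The columns of $\Pi$ therefore lie in $\mathcal C$ and form a certificate for all nearby weights. So $K(\varnothing)$ contains $\delta e_1$ for small $\delta>0$, a point of depth only $n/(2d)$.

In this example, deleting the copies of $e_1$ and asking for a new certificate would reject the point. We next show that a useful deletion can always be found.

### 4.2 Exposing shallow halfspaces

Fix a rational $\varepsilon\in(0,1)$, and set
$$\gamma=\frac\varepsilon2,\qquad s=\max\Big\{1,\frac{\gamma n}D\Big\},\qquad b=\frac{(1-\gamma)n}D,$$
$$L=1+\Big\lceil\log_2\frac4\gamma\Big\rceil,\qquad t(k)=\Big\lceil\frac{64L^2k}{\gamma s}\Big\rceil.$$

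**Proposition 2 (A Point Surviving All Deletions).** *The polytope $R=\bigcap_{|B|\le b}K(B)$ is nonempty.*

We do not know how to test membership in $R$ efficiently, and we will not need to. By (4), the vector $y/\|y\|_1$ is a convex combination of signed columns of small Euclidean norm. It is therefore close to an average of a few signed columns, and the largest coordinates of that average lie mostly in $\mathrm{Pos}(\theta)$.

Given a certificate avoiding $B$ and an integer $k\le n-|B|$, a *$k$-guess* is a set obtained as follows. Choose $t(k)$ indices $i_l$ and signs $\sigma_l\in\{\pm1\}$, with repetitions allowed. Then take the $k$ indices outside $B$ at which $\sum_l\sigma_lc_{i_l}$ is largest, breaking ties by index.

**Proposition 3 (Partial Recovery of a Shallow Halfspace).** *Fix any certificate for $x$ avoiding $B$. Suppose that $\langle\theta,\hat x\rangle>0$ and $|\mathrm{Pos}(\theta)|\le n/D$. Then there are an integer $k\ge s/4$ and a $k$-guess $G$ with*
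$$|G\setminus\mathrm{Pos}(\theta)|\le\gamma k.$$

The list of guesses does not depend on $\theta$. Moreover, the number of columns needed for a guess is proportional to $k/s$. Recovering an entire shallow halfspace therefore uses a number of columns that depends only on $\varepsilon$.

### 4.3 Constructing the deep point

**Algorithm 1: Test$(x)$.** Explore the following tree of subsets of $[n]$, starting from the root $B=\varnothing$.

1. At a node $B$, decide by linear programming whether $x\in K(B)$.
2. If $x\notin K(B)$, stop and return an inequality valid on $K(B)$ and violated by $x$.
3. Otherwise, fix a certificate. Create a child $B\cup G$ for every integer $k$ with $s/4\le k\le b-|B|$ and every $k$-guess $G$.
4. If the whole tree is explored without stopping, accept $x$.

**Theorem 2 (Certify or Separate).** *Test$(x)$ visits at most $(2n)^{72L^2/\gamma^2}$ nodes. If it accepts, then $\operatorname{depth}(x)>(1-\varepsilon)n/D$. Otherwise, it returns an inequality separating $x$ from $R$.*

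The test may reject a deep point, so it does not conflict with the hardness of recognizing centerpoints. It never rejects a point of $R$, which is all that the ellipsoid method needs.

**Theorem 3 (Nearly Optimal Depth in Polynomial Time).** *There is a deterministic algorithm that, given $g_1,\dots,g_n\in\mathbb Q^d$ and a rational $\varepsilon\in(0,1)$, returns $x\in\mathbb Q^d$ with*
$$\operatorname{depth}(x)>\frac{(1-\varepsilon)\,n}{d+1}.$$
*Its running time is $(2n)^{O(\varepsilon^{-2}\log^2(2/\varepsilon))}$ times a fixed polynomial in the input length. The implied constant is absolute.*

The constant $1$ in the depth bound cannot be increased. If equally many inputs sit at each vertex of a simplex, no point has depth above $n/(d+1)$.

### 4.4 Applications

#### 4.4.1 Byzantine gradient aggregation

A server receives $n$ vectors, of which at most $f<n$ are adversarial. An aggregation rule is *valid* if its output always lies in the convex hull of the honest vectors.

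**Corollary 1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time valid rule whenever $n\ge(1+\varepsilon)(d+1)f$.*

No valid rule exists when $n\le(d+1)f$ (Mendes and Herlihy, 2013; Vaidya and Garg, 2013). The corollary needs no bound on the heterogeneity of the clients. When the vectors are gradients, the output at each step is the gradient of some mixture of honest losses.

#### 4.4.2 Confidence amplification without validation data

Suppose a randomized learner is run $n$ times independently, producing $g_1,\dots,g_n\in\mathbb Q^d$. Let $H\subseteq\mathbb R^d$ be an unknown convex set of acceptable models, such as a sublevel set of a convex risk.

**Corollary 2.** *Let $\varepsilon<1/2$, and suppose that each run misses $H$ with probability at most $(1-2\varepsilon)/(d+1)$. Then the output of Theorem 3 misses $H$ with probability at most*
$$\exp\Big(-\frac{\varepsilon^2n}{2(d+1)}\Big).$$
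*If each run may miss $H$ with probability $1/(d+1)$, then for every $n$, no rule that sees only the runs can guarantee a failure probability below $1/(d+1)$.*

Efficient and unrestricted aggregation thus have the same amplification threshold.

#### 4.4.3 Deep linear regression

Consider observations $(a_i,z_i)\in\mathbb Q^p\times\mathbb Q$ with $a_i\ne0$, as holds whenever the model has an intercept. Write $r_i(\beta)=z_i-\langle a_i,\beta\rangle$. The regression depth of Rousseeuw and Hubert (1999), in the form used by Mizera (2002), is
$$\operatorname{rdepth}(\beta)=\min_{\theta\ne0}\big|\{i:r_i(\beta)\langle\theta,a_i\rangle\ge0\}\big|.$$
A fit of depth at least $n/(p+1)$ always exists (Amenta et al., 2000; Mizera, 2002).

**Corollary 3.** *Two linear programs of polynomial size find $\beta$ with $\operatorname{rdepth}(\beta)\ge n/(2p)$.*

The first program chooses weights from the features alone. The second is a weighted least absolute deviations fit.

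## 5 Conclusion

Polynomial-time algorithms can attain any fixed fraction below one of the centerpoint bound, in arbitrary dimension. The proof uses two properties of one certificate. It is linear in the point being certified, which allows Helly's theorem and the ellipsoid method to be applied. It also reveals part of every shallow halfspace, which keeps the search polynomial.

Several limitations remain. The exponent in Theorem 3 is large, so the scheme is not practical as stated. Taking $\varepsilon=1/n$ gives an exact centerpoint, so a running time polynomial in $1/\varepsilon$ would solve the exact problem, which we leave open. We also do not remove the factor of two for regression depth, where the set of deep fits need not be convex.

## A Proofs omitted from the main text

### A.1 Existence and depth of certificates

**Proof of Proposition 1.** Among the nonempty subsets of $Q$, choose $Q'$ to maximize the ratio of size to rank. Among the maximizers, choose one of least rank. Let $m=|Q'|$ and let $r$ be its rank, so that $m/r\ge s$.

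By this choice, every proper nonzero subspace $E$ of $\operatorname{span}\{u_i:i\in Q'\}$ contains fewer than $m\dim E/r$ of these vectors. Lemma 1, applied in this span, gives an invertible $A$ and unit vectors $v_i=Au_i/\|Au_i\|_2$ with
$$v_j=\frac rm\sum_{i\in Q'}\langle v_i,v_j\rangle v_i\qquad(j\in Q').\tag{5}$$

For $i,j\in Q'$, define
$$w_i=\frac{\kappa}{\|Au_i\|_2},\qquad c_i(j)=\frac rm\langle v_i,v_j\rangle,$$
where $\kappa>0$ makes the weights sum to one. Set all other entries to zero, and let $\lambda_i=w_ic_i$.

Since $w_iu_i=\kappa A^{-1}v_i$, applying $\kappa A^{-1}$ to (5) gives (C2) for $j\in Q'$. For $j\notin Q'$, both sides of (C2) vanish. For $i\in Q'$,
$$\|c_i\|_\infty\le\frac rm\le\frac1s,\qquad\|c_i\|_2^2=\frac{r^2}{m^2}\sum_{j\in Q'}\langle v_i,v_j\rangle^2=\frac rm\le\frac1s.$$
Hence $c_i\in\mathcal C$, which gives (C3). When $u_i=(g_i,1)$, the point $x=\sum_iw_ig_i$ also satisfies (C1) with $B=[n]\setminus Q$. ∎

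**Proof of Theorem 1.** Let $x\in K(\varnothing)$ and $\langle\theta,\hat x\rangle>0$. By (4), $\sum_iy_i>0$, so we may rescale $\theta$ to have $\|y\|_1=1$. The positive coordinates of $y$ then sum to more than $1/2$. By (3) and (4), each is at most $1/s$. There are therefore more than $s/2$ of them, and all lie in $\mathrm{Pos}(\theta)$. The depth bound follows from (1).

For $s=\max\{1,n/D\}$, Proposition 1 applies to $Q=[n]$, since the rank is at most $\min\{n,D\}$. A feasible rational linear system has a rational solution computable in polynomial time. ∎

### A.2 Deletions and partial recovery

**Proof of Proposition 2.** The sets $K(B)$ are convex subsets of $\mathbb R^d$. Take $B_1,\dots,B_D$, not necessarily distinct, each of size at most $b$. The complement $Q$ of their union satisfies
$$|Q|\ge n-Db=\gamma n>0.$$
Its rank is at most $\min\{|Q|,D\}$, so its ratio of size to rank is at least $\max\{1,\gamma n/D\}=s$. By Proposition 1, $K([n]\setminus Q)$ is nonempty, and it is contained in every $K(B_l)$. Helly's theorem gives $R\ne\varnothing$. ∎

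**Proof of Proposition 3.** Write $S=\mathrm{Pos}(\theta)$. Define $y$ by (4), and rescale $\theta$ so that $\|y\|_1=1$. Let $y_{(1)}\ge\dots\ge y_{(m)}>0$ be its positive coordinates. Their indices lie in $S\setminus B$, so $m\le n/D\le s/\gamma$. As in the proof of Theorem 1, they sum to more than $1/2$ and each is at most $1/s$.

*Step 1: choosing $k$.* Let $k_0=\lceil s/4\rceil$. Any $k_0-1$ coordinates sum to less than $1/4$. Hence $m\ge k_0$ and $\sum_{k=k_0}^my_{(k)}>1/4$. On the other hand,
$$\sum_{k=k_0}^m\frac1k\le1+\ln\frac m{k_0}\le1+\ln\frac4\gamma\le L.$$
So some $k\in\{k_0,\dots,m\}$ satisfies
$$y_{(k)}\ge h:=\frac1{4Lk}.$$
Let $T\subseteq S\setminus B$ index the $k$ largest coordinates of $y$.

*Step 2: approximating $y$.* Let $Z$ equal $\operatorname{sign}(y_i)c_i$ with probability $|y_i|$. By (3) and (4), $\mathbb EZ=y$ and $\|Z\|_2^2\le2/s$. The average of $t=t(k)$ independent copies of $Z$ has expected squared distance at most $2/(st)$ from $y$. So some average $\tilde y$ of $t$ signed columns satisfies
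$$\|\tilde y-y\|_2^2\le\frac2{st}.\tag{6}$$
Let $G$ be the corresponding $k$-guess.

*Step 3: counting mistakes.* Let $e=|G\setminus S|$. Since $T\subseteq S$ and $|G|=|T|$, we have $|T\setminus G|=|G\setminus T|\ge e$. Pair each $j\in G\setminus S$ with a distinct $j'\in T\setminus G$. These pairs are disjoint.

In each pair, $y_j\le0$ and $y_{j'}\ge h$. Also $\tilde y_j\ge\tilde y_{j'}$, because $j$ was selected and $j'\notin B$ was not. Therefore
$$(\tilde y_j-y_j)-(\tilde y_{j'}-y_{j'})\ge h,$$
and the pair contributes at least $h^2/2$ to the left side of (6). It follows that
$$e\le\frac4{sth^2}=\frac{64L^2k^2}{st}\le\gamma k.\qquad∎$$

### A.3 Analysis of the algorithm

**Proof of Theorem 2.**

*Size of the tree.* If $k\ge s/4$, then $64L^2k/(\gamma s)\ge16$, and so $t(k)\le68L^2k/(\gamma s)$. Consider a path from the root whose guesses have sizes $k_1,\dots,k_q$. Then $\sum_lk_l\le b\le s/\gamma$, which gives
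$$q\le\frac4\gamma,\qquad\sum_lt(k_l)\le\frac{68L^2}{\gamma^2}.$$
A node is determined by the sizes and the signed indices along its path. The number of nodes is therefore at most
$$(n+1)^{4/\gamma}\,(2n)^{68L^2/\gamma^2}\le(2n)^{72L^2/\gamma^2}.$$

*Rejection.* Every node has $|B|\le b$, so $R\subseteq K(B)$. An inequality separating $x$ from $K(B)$ also separates it from $R$.

*Acceptance.* Suppose the test accepts, so that every node has a certificate. Assume for contradiction that $\operatorname{depth}(x)\le(1-\varepsilon)n/D$. By (1), there is $\theta$ with $\langle\theta,\hat x\rangle>0$ such that $S=\mathrm{Pos}(\theta)$ satisfies
$$|S|\le(1-2\gamma)\frac nD\le(1-\gamma)b.$$
Call a set $B$ *accurate* if $|B\setminus S|\le\gamma|B|$. The root is accurate.

Let $B$ be an accurate node. Proposition 3, applied to its certificate, gives $k\ge s/4$ and a $k$-guess $G$ with $|G\setminus S|\le\gamma k$. Since $G$ is disjoint from $B$, the set $B'=B\cup G$ is accurate. Consequently,
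$$(1-\gamma)|B'|\le|B'\cap S|\le|S|\le(1-\gamma)b.$$
Thus $k\le b-|B|$, and $B'$ is a child of $B$. Every accurate node therefore has an accurate child, which is impossible in a finite tree. ∎

**Proof of Theorem 3.** We first bound the encoding lengths. Write the certificate system for $B$ as $M\zeta\le q+Nx$, where $\zeta$ collects the variables $w,\lambda,\xi$. The data $M,N,q$ have encoding length polynomial in the input length, uniformly in $B$. By Farkas' lemma, $x\in K(B)$ if and only if
$$\pi^\top(q+Nx)\ge0\tag{7}$$
for every vertex $\pi$ of the polytope $\{\pi\ge0:M^\top\pi=0,\ \mathbf 1^\top\pi=1\}$.

The inequalities (7) have encoding length at most some $\ell$ that is polynomial in the input length and independent of $x$ and $B$. If one is violated, linear programming finds a violated one, and we use it in step 2 of the test. Together, over all $|B|\le b$, these inequalities define $R$. By Proposition 2, $R$ is nonempty.

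Run the algorithm of Lemma 2 on $R$, answering each query $x$ with Test$(x)$. If the test accepts, stop and output $x$. It has the required depth by Theorem 2.

Until this happens, every answer is a correct separation answer for $R$. So if no query is accepted, the algorithm of Lemma 2 finishes in polynomially many steps with a point of $R$, and we output that point. It lies in every $K(B)$ with $|B|\le b$, so the test would accept it. It too has the required depth.

There are polynomially many queries, each of polynomial encoding length. By Theorem 2, each visits at most $(2n)^{72L^2/\gamma^2}$ nodes. A node requires forming its guess and solving linear programs of polynomial size. These programs depend only on the input, $x$ and $B$, so encoding lengths do not grow along the tree. Finally, $L^2/\gamma^2=O(\varepsilon^{-2}\log^2(2/\varepsilon))$. ∎

### A.4 Applications

**Proof of Corollary 1.** We may decrease $\varepsilon$ to a rational number. Apply Theorem 3 with $\varepsilon'=\varepsilon/(1+\varepsilon)$. The output has depth greater than $n/((1+\varepsilon)D)\ge f$, so it is valid by (2). ∎

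**Proof of Corollary 2.** Let $X$ count the runs outside $H$, and write $\nu=n/D$. If $X\le(1-\varepsilon)\nu$, then (2) and the convexity of $H$ place the output in $H$. Both the mean and the variance of $X$ are at most $(1-2\varepsilon)\nu$. Bernstein's inequality gives
$$\Pr[X>(1-\varepsilon)\nu]\le\exp\left(-\frac{\varepsilon^2\nu^2}{2\big((1-2\varepsilon)\nu+\varepsilon\nu/3\big)}\right)\le e^{-\varepsilon^2\nu/2}.$$

For the converse, let each run return a uniformly random vertex of a fixed $d$-simplex. Each of its $D$ facets is missed with probability exactly $1/D$, so each is an admissible $H$. The facets have no common point, so every output misses at least one. For any rule, some facet is therefore missed with probability at least $1/D$. ∎

**Proof of Corollary 3.** Apply Proposition 1 to the vectors $a_i$, with $Q=[n]$ and $s=\max\{1,n/p\}$. A linear program then finds a probability vector $w$ satisfying (C2) and (C3) for these vectors. As in (4), for every $\theta$ the vector $y_i=w_i\langle\theta,a_i\rangle$ satisfies $y=\sum_iy_ic_i$, and hence
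$$\|y\|_\infty\le\|y\|_1/s.\tag{8}$$
Some $\theta$ gives $y\ne0$, so (8) implies $|\operatorname{supp}w|\ge s$.

Let $\beta$ minimize $\sum_iw_i|r_i(\beta)|$. By optimality, there are $\sigma_i\in[-1,1]$ with $\sum_iw_i\sigma_ia_i=0$, where $\sigma_i=\operatorname{sign}r_i(\beta)$ whenever $r_i(\beta)\ne0$.

Fix $\theta\ne0$, and let $J=\{i:r_i(\beta)\langle\theta,a_i\rangle\ge0\}$. If $y=0$, then $J\supseteq\operatorname{supp}w$, so $|J|\ge s$. Otherwise, $\sum_i\sigma_iy_i=0$ gives
$$\sum_{i\notin J}|y_i|=-\sum_{i\notin J}\sigma_iy_i=\sum_{i\in J}\sigma_iy_i\le\sum_{i\in J}|y_i|.$$
Thus $J$ carries at least half of $\|y\|_1$, and (8) yields $|J|\ge s/2\ge n/(2p)$. ∎
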